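\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ex}[1]{\mathbb{E}[ #1 ]}
\newcommand{\IP}{\mathit{IP}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionplus}{Assumption 3$^+$}
\newtheorem{innerthm}{Theorem}
\newenvironment{rethm}[1]
 {\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{innerprop}{Proposition}
\newenvironment{reprop}[1]
 {\renewcommand\theinnerprop{#1}\innerprop}{\endinnerprop}
\newtheorem{innercor}{Corollary}
\newenvironment{recor}[1]
 {\renewcommand\theinnercor{#1}\innercor}{\endinnercor}

\begin{document}

\title{Bounding the Convergence Test Statistic for Stochastic
Gradient Descent with Momentum in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
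\maketitle

\begin{abstract}
Inner products of consecutive gradients are used to decide when
stochastic gradient descent with momentum has stopped making progress.
The main theorem of Chee and Li bounds their expectation from above.
We obtain this bound, with a better constant, from one application of
strong convexity along the last stochastic gradient. The original lemma
on step lengths, and the assumption behind it, are not needed. Like the
original proof, ours uses the stationary loss bound at one point that is
not an iterate, although the original statement assumes it only at the
iterates. We show that this cannot be avoided: read literally, the
theorem is false. For smooth losses and moderate learning rates, a second
short argument proves the bound from the literal assumption.
\end{abstract}

\section{Introduction}

Suppose that we wish to find
\begin{equation*}
\theta_\star=\arg\min_{\theta\in\mathbb{R}^p} f(\theta),
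\qquad f(\theta)=\Ex{\ell(\theta,\xi)},
\end{equation*}
from independent samples $\xi_1,\xi_2,\dots$ of $\xi$. Stochastic gradient
descent with momentum (SGDM) adds the heavy ball term of~\cite{Polyak} to
each stochastic gradient step:
\begin{equation}\label{eq:sgdm}
\theta_{n}=\theta_{n-1}-\gamma\nabla\ell(\theta_{n-1},\xi_{n})
+\beta(\theta_{n-1}-\theta_{n-2}).
\end{equation}
Here the learning rate $\gamma>0$ and the momentum $\beta\in[0,1)$ are
fixed. A typical run first approaches $\theta_\star$ and later fluctuates
around it. Chee and Li~\cite{CheeLi} detect the change by summing inner
products of consecutive stochastic gradients until the sum is negative.
Their test rests on an upper bound for the mean inner product,
\cite[Thm.~2]{CheeLi}, which is the subject of this paper.

\subsection{Related work}

The test goes back to Pflug~\cite{Pflug}. Without momentum,
\cite{CheeToulis} gives conditions under which the mean inner product is
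eventually negative. Work by~\cite{Pesme} computes its leading term for
small $\gamma$, and shows that the test can activate too early even on
quadratics. Both papers separate the gradient from its noise, and we
borrow this device for Theorem~\ref{thm:smooth}.

With momentum, the only proof of the bound known to us is that
of~\cite{CheeLi}. It writes a gradient as a combination of two steps,
applies strong convexity to each, and then needs a lower bound on the mean
squared step length. That bound comes from a lemma which iterates an
inequality with a negative coefficient and ends with an approximation.
We take from~\cite{CheeLi} the use of strong convexity at $\theta_n$, and
the shifted point in Eq.~\eqref{eq:shift} below. Our change is to keep the
two steps together, so that step lengths never appear.

Cycles of the heavy ball method on a piecewise quadratic were found
by~\cite{Lessard}, and~\cite{Goujaud} constructs cycles for a wide range
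of parameters. Our counterexample follows the idea of~\cite{Lessard}.

\subsection{Our contributions}

Section~\ref{sec:diag} recalls the diagnostic and the claimed bound.
Section~\ref{sec:main} proves a stronger bound for all $\gamma$ and
$\beta$, under the hypothesis that the original proof actually uses. We do
not prove the theorem exactly as it is worded, because
Section~\ref{sec:literal} gives a counterexample to that wording. The same
section recovers the bound from the worded hypotheses when $f$ is
$L$-smooth and $\gamma L\le(\sqrt2-1)(1+\beta)$.
Section~\ref{sec:activation} derives the activation of the diagnostic.
All proofs are in Section~\ref{sec:proofs}, and none relies on a result
of~\cite{CheeLi}.

\section{Convergence diagnostic}\label{sec:diag}

Throughout, $f$ is differentiable and
$\Ex{\nabla\ell(\theta,\xi)}=\nabla f(\theta)$. The initial pair
$(\theta_{-1},\theta_0)$ is given, and $\mathcal{F}_n$ is the history up to
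$\xi_n$. Write
\begin{align*}
g_n&=\nabla\ell(\theta_{n-1},\xi_n), & \IP_n&=g_{n+1}^\top g_n,\\
\Delta_n&=\theta_n-\theta_{n-1}, & F(\theta)&=f(\theta)-f(\theta_\star).
\end{align*}
After a burn-in $n_0$, the diagnostic forms $S_n=\sum_{j=n_0}^n\IP_j$. It
\emph{activates} if $S_n<0$ at one of a fixed, infinite set of checking
times. The algorithm in~\cite{CheeLi} lowers the momentum once before
summing, and $\beta$ is then the lowered value.

In the constants of the next section, the claim
of~\cite[Thm.~2]{CheeLi} is that for large $n$
\begin{equation}\label{eq:CL}
\Ex{\IP_n}\le(1+\beta)\Big[M-\frac c2\gamma\sigma_0^2A_\beta\Big],
\end{equation}
where $A_\beta=1/(1+2\beta K+\beta^2)$.

\section{The test statistic under momentum}\label{sec:momentum}

We keep the numbering of the assumptions in~\cite{CheeLi}.

\begin{assumption}\label{a:sc}
For some $c>0$ and all $\theta,z$,\\
$f(z)\ge f(\theta)+\nabla f(\theta)^\top(z-\theta)+\frac c2\|z-\theta\|^2$.
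\end{assumption}

\begin{assumption}\label{a:smooth}
$\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:loss}
$\Ex{F(\theta_n)}\le\gamma M$ for all large $n$.
\end{assumption}

\begin{assumption}\label{a:noise}
$\Ex{\|\nabla\ell(\theta,\xi)\|^2}>\sigma_0^2>0$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{a:K}
$\Ex{\Delta_n^\top\Delta_{n-1}}\ge-K\,\Ex{\|\Delta_n\|^2}$ for some $K>1$
and all large $n$.
\end{assumption}

The statement of~\cite[Thm.~2]{CheeLi} lists Assumptions~\ref{a:sc},
\ref{a:loss} and~\ref{a:noise}, and takes $K$ from Assumption~\ref{a:K}.
The last display of its proof also bounds the mean excess loss by
$\gamma M$ at the \emph{shifted point}
\begin{equation}\label{eq:shift}
\tilde\theta_n=\theta_n+\theta_{n-1}-\theta_{n-2}.
\end{equation}
The hypothesis in force there is therefore the following.

\begin{assumptionplus}
$\Ex{F(\theta_n)}\le\gamma M$ and $\Ex{F(\tilde\theta_n)}\le\gamma M$ for
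all large $n$.
\end{assumptionplus}

\emph{Remarks.}
For smooth losses, Assumptions~\ref{a:loss} and~3$^+$ differ only in the
value of $M$. Indeed, Assumptions~\ref{a:sc} and~\ref{a:loss} give
$\Ex{\|\theta_n-\theta_\star\|^2}\le2\gamma M/c$, so
$\Ex{\|\tilde\theta_n-\theta_\star\|^2}\le18\gamma M/c$ by the triangle
inequality. With Assumption~\ref{a:smooth}, this yields Assumption~3$^+$
with $9LM/c$ in place of $M$.

\subsection{Bounding the test statistic}\label{sec:main}

Moving from $\theta_n$ by $\gamma g_n/(1+\beta)$ lands on the segment
between $\theta_{n-1}$ and $\tilde\theta_n$, where the mean excess loss is
at most $\gamma M$. Strong convexity along this one move gives the main
result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:sc}, 3$^+$ and~\ref{a:noise} hold. Then
for all large $n$,
\begin{equation}\label{eq:main}
\Ex{\IP_n}\le(1+\beta)\Big[M-\frac{c\,\gamma\sigma_0^2}{2(1+\beta)^2}\Big].
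\end{equation}
In particular, Eq.~\eqref{eq:CL} holds for every $K\ge1$.\hfill$\Box$
\end{theorem}

\emph{Remarks.}
Neither smoothness nor Assumption~\ref{a:K} is used, and $\gamma$ is
unrestricted. For $\beta>0$ and $K>1$ we have $A_\beta<(1+\beta)^{-2}$, so
Eq.~\eqref{eq:main} is strictly stronger than Eq.~\eqref{eq:CL}. For
$\beta=0$ the shifted point has weight zero in the proof, and
Assumption~\ref{a:loss} is enough.

\subsection{Effect of the shifted point}\label{sec:literal}

In general, a bound on the loss at the iterates alone does not imply
Eq.~\eqref{eq:CL} with the same $M$.

\begin{proposition}\label{prop:counter}
There is a problem with $p=1$, $\gamma=1$, $\beta=2/3$ and
$\theta_{-1}=\theta_0$ for which Assumptions~\ref{a:sc}--\ref{a:K} hold
with $M=19$, while
\begin{equation*}
\Ex{\IP_n}=36>(1+\beta)M
\end{equation*}
whenever $n$ is a positive multiple of $4$.\hfill$\Box$
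\end{proposition}

\emph{Remarks.}
The right side of Eq.~\eqref{eq:CL} is below $(1+\beta)M$, so the bound
fails infinitely often and also as a bound on the limit superior. In
connection with Assumption~\ref{a:loss}, \cite{CheeLi} also asks for
bounded gradients and bounded variance. No strongly convex function has a
bounded gradient on all of $\mathbb{R}^p$, but both bounds hold on the
interval in which our run stays.

The example has $\gamma L=2(1+\beta)$. With a smaller learning rate,
Assumption~\ref{a:loss} suffices as it stands.

\begin{theorem}\label{thm:smooth}
Suppose that Assumptions~\ref{a:sc}--\ref{a:noise} hold. Then for all
large $n$ and all $\kappa\in[0,c\gamma]$,
\begin{equation}\label{eq:smooth}
\Ex{\IP_n}\le2\gamma L(1+\kappa)M-\kappa\sigma_0^2 .
\end{equation}
If $\gamma L\le(\sqrt2-1)(1+\beta)$, then Eqs.~\eqref{eq:main}
and~\eqref{eq:CL} hold.\hfill$\Box$
\end{theorem}

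\subsection{Activation of the diagnostic}\label{sec:activation}

\begin{corollary}\label{cor:act}
In Theorem~\ref{thm:main}, let $\gamma>2M(1+\beta)^2/(c\sigma_0^2)$. Then
there is $\eta>0$ with $\Ex{\IP_n}\le-\eta$ for all large $n$. Suppose
further that
\begin{itemize}
\item[(i)] Assumption~3$^+$ holds with the same $M$ from every initial
pair, and
\item[(ii)] $\Ex{\|g_{n+1}\|^2\mid\mathcal{F}_n}\le H$ almost surely, for
all $n$ and a constant $H$.
\end{itemize}
Then the diagnostic activates almost surely.\hfill$\Box$
\end{corollary}

\emph{Remarks.}
The condition on $\gamma$ is implied by the condition
$\gamma>2M/(c\sigma_0^2A_\beta)$ of~\cite[Cor.~4]{CheeLi}. That corollary
passes from a negative mean to almost sure activation without further
argument, and we have added (i) and (ii) to justify this step.
Condition~(i) says that the stationary error bound does not depend on the
start. Condition~(ii) follows from bounded gradients and variance along
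the run.

\section{Conclusion}

The bound of~\cite{CheeLi} is the strong convexity inequality in the
direction of the last stochastic gradient. Seen this way it has a better
constant and needs no control of step lengths. It does need either a loss
bound at the shifted point or some other restriction, such as one on the
learning rate. We have not determined the largest range of $\gamma L$ in
which Assumption~\ref{a:loss} suffices, and we have not examined the other
theorems of~\cite{CheeLi}.

\clearpage
\onecolumn
\section{Proofs for Section~\ref{sec:momentum}}\label{sec:proofs}

Under Assumptions~\ref{a:sc} and~\ref{a:loss}, $\theta_n$ is square
integrable for large $n$. By Eq.~\eqref{eq:sgdm} so is $g_n$, and hence so
is $\nabla f(\theta_n)=\Ex{g_{n+1}\mid\mathcal{F}_n}$. Conditioning on
$\mathcal{F}_n$, and on $\mathcal{F}_{n-1}$ with Assumption~\ref{a:noise},
gives
\begin{equation}\label{eq:cond}
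\Ex{\IP_n}=\Ex{\nabla f(\theta_n)^\top g_n},
\qquad \Ex{\|g_n\|^2}\ge\sigma_0^2 .
\end{equation}

\begin{rethm}{\ref{thm:main}}
Under Assumptions~\ref{a:sc}, 3$^+$ and~\ref{a:noise},
Eq.~\eqref{eq:main} holds for all large $n$, and so does
Eq.~\eqref{eq:CL} for every $K\ge1$.
\end{rethm}

\begin{proof}
Let $h=\gamma/(1+\beta)$. By Eq.~\eqref{eq:sgdm},
$\theta_n+hg_n=(\theta_{n-1}+\beta\tilde\theta_n)/(1+\beta)$. Strong
convexity at $\theta_n$, then $F(\theta_n)\ge0$ and convexity, give
\begin{equation*}
h\,\nabla f(\theta_n)^\top g_n+\frac c2h^2\|g_n\|^2
\;\le\;F(\theta_n+hg_n)-F(\theta_n)
\;\le\;\frac{F(\theta_{n-1})+\beta F(\tilde\theta_n)}{1+\beta}.
\end{equation*}
Take expectations. By Eq.~\eqref{eq:cond} and Assumption~3$^+$,
$h\,\Ex{\IP_n}+\frac c2h^2\sigma_0^2\le\gamma M$. Dividing by $h$ gives
Eq.~\eqref{eq:main}, and Eq.~\eqref{eq:CL} follows since
$A_\beta\le(1+\beta)^{-2}$.
\end{proof}

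\begin{reprop}{\ref{prop:counter}}
Assumptions~\ref{a:sc}--\ref{a:K} can hold with $\gamma=1$, $\beta=2/3$,
$\theta_{-1}=\theta_0$ and $M=19$, while $\Ex{\IP_{4k}}=36$ for all
$k\ge1$.
\end{reprop}

\begin{proof}
Let $\xi=\pm1$ with equal probability, and set
\begin{equation*}
\ell(\theta,\xi)=f(\theta)+\xi\cos\frac{\pi\theta}{3},
\qquad
f(\theta)=\begin{cases}
\frac{7}{12}\theta^2-\theta, & \theta\ge0,\\[2pt]
\frac{5}{3}\theta^2-\theta, & \theta\le0.
\end{cases}
\end{equation*}
Assumptions~\ref{a:sc} and~\ref{a:smooth} hold with $c=7/6$ and $L=10/3$.
The minimizer is $\theta_\star=6/7$, with $f(\theta_\star)=-3/7$. The
function
$\Ex{\ell'(\theta,\xi)^2}=f'(\theta)^2+(\pi/3)^2\sin^2(\pi\theta/3)$ is
continuous, never zero, and tends to infinity with $|\theta|$. This gives
Assumption~\ref{a:noise}.

The gradient noise vanishes at $6$, $0$ and $-3$, where $f'$ equals $6$,
$-1$ and $-11$. Starting from $\theta_{-1}=\theta_0=6$,
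\begin{equation*}
\theta_1=6-6=0,\qquad
\theta_2=0+1-4=-3,\qquad
\theta_3=-3+11-2=6,\qquad
\theta_4=6-6+6=6 .
\end{equation*}
So the run is deterministic with period $4$. Since $f(6)=15$, $f(0)=0$ and
$f(-3)=18$, Assumption~\ref{a:loss} holds with $M=19$. The steps
$\Delta_n$ repeat $-6,-3,9,0$. The only negative product of consecutive
steps is $\Delta_3\Delta_2=-27\ge-\Delta_3^2$, so Assumption~\ref{a:K}
holds for every $K>1$. Finally,
$\IP_{4k}=f'(\theta_{4k})f'(\theta_{4k-1})=36$, whereas
$(1+\beta)M=95/3$.
\end{proof}

\emph{Remarks.}
Here $\tilde\theta_{4k}=15$ and $F(15)>116$. The example thus breaks the
original proof at the step where it bounds the loss at the shifted point.

\begin{rethm}{\ref{thm:smooth}}
Under Assumptions~\ref{a:sc}--\ref{a:noise}, Eq.~\eqref{eq:smooth} holds
for all large $n$ and all $\kappa\in[0,c\gamma]$. It implies
Eqs.~\eqref{eq:main} and~\eqref{eq:CL} when
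$\gamma L\le(\sqrt2-1)(1+\beta)$.
\end{rethm}

\begin{proof}
Write $g_n=u+\varepsilon$ with $u=\nabla f(\theta_{n-1})$. The point
$y=\theta_n+\gamma\varepsilon$ is $\mathcal{F}_{n-1}$-measurable, and
$\nabla f(y)$ is square integrable by Assumption~\ref{a:smooth}. Hence
$\Ex{\nabla f(y)^\top\varepsilon}=0$. Adding Assumption~\ref{a:sc} for the
pairs $(\theta_n,y)$ and $(y,\theta_n)$ gives
\begin{equation*}
(\nabla f(\theta_n)-\nabla f(y))^\top\varepsilon
\le-c\gamma\|\varepsilon\|^2\le-\kappa\|\varepsilon\|^2 .
\end{equation*}
Since $\Ex{\|\varepsilon\|^2}=\Ex{\|g_n\|^2}-\Ex{\|u\|^2}$,
Eq.~\eqref{eq:cond} yields
\begin{equation*}
\Ex{\IP_n}\le\Ex{\nabla f(\theta_n)^\top u}+\kappa\,\Ex{\|u\|^2}
-\kappa\sigma_0^2 .
\end{equation*}
Smoothness gives
$0\le F(\theta-\nabla f(\theta)/L)\le F(\theta)-\|\nabla f(\theta)\|^2/(2L)$.
So $\nabla f(\theta_n)$ and $u$ both have second moment at most
$2L\gamma M$, and the Cauchy--Schwarz inequality proves
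Eq.~\eqref{eq:smooth}.

Now take $\kappa=c\gamma/(2(1+\beta))$ and let
$s=\gamma L/(1+\beta)\le\sqrt2-1$. As $c\le L$, we have $2\kappa\le s$, so
$2\gamma L(1+\kappa)\le(1+\beta)s(2+s)\le1+\beta$. This gives
Eq.~\eqref{eq:main}, and with it Eq.~\eqref{eq:CL}.
\end{proof}

\begin{recor}{\ref{cor:act}}
In Theorem~\ref{thm:main}, if $\gamma>2M(1+\beta)^2/(c\sigma_0^2)$, then
$\Ex{\IP_n}\le-\eta<0$ for all large $n$. Under (i) and (ii), the
diagnostic activates almost surely.
\end{recor}

\begin{proof}
Let $-\eta$ be the right side of Eq.~\eqref{eq:main}, which is negative by
the condition on $\gamma$. This proves the first claim.

Fix $k$. Given $\mathcal{F}_k$, the rest of the run is SGDM started from
$(\theta_{k-1},\theta_k)$. By (i) and Theorem~\ref{thm:main},
$\Ex{\IP_n\mid\mathcal{F}_k}\le-\eta$ for all large $n$. By (ii), applied
twice, every $\IP_n$ is square integrable and
$\Ex{\IP_n^2\mid\mathcal{F}_k}\le H^2$ for $n>k$. Averaging, with Jensen's
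inequality for the square, shows that $Y_n=S_n/n$ satisfies
\begin{equation*}
\limsup_n\Ex{Y_n\mid\mathcal{F}_k}\le-\eta,
\qquad
\limsup_n\Ex{Y_n^2\mid\mathcal{F}_k}\le H^2
\qquad\text{almost surely.}
\end{equation*}
Let $B$ be the event that the diagnostic activates. At a checking time
$n$ we have $Y_n\ge0$ outside $B$, so
\begin{equation*}
\Ex{Y_n\mid\mathcal{F}_k}\ge\Ex{Y_n\mathbf{1}_B\mid\mathcal{F}_k}
\ge-\sqrt{\Ex{Y_n^2\mid\mathcal{F}_k}\,\mathbb{P}(B\mid\mathcal{F}_k)} .
\end{equation*}
Letting $n\to\infty$ along checking times gives
$\mathbb{P}(B\mid\mathcal{F}_k)\ge\eta^2/H^2$ for every $k$. By L\'evy's
zero--one law, $\mathbb{P}(B\mid\mathcal{F}_k)\to\mathbf{1}_B$ almost
surely as $k\to\infty$. Therefore $\mathbb{P}(B)=1$.
\end{proof}

\end{document}
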